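# Conditional Gaussian Models and Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify independence models for conditional Gaussian (CG) distributions by the number of joint states of their discrete variables. With at most three states, every independence fact is a system of polynomial equations, and implication among such facts is decidable. With four or more, for example with two binary variables, independence facts encode arbitrary systems of polynomial and exponential equations. The implication problem is then polynomial-time equivalent to the universal theory of the real field with $2^x$, and Turing equivalent to the full first-order theory of the real exponential field. Thus it is decidable if and only if Tarski's exponential function problem has a positive answer. In addition, we construct a CG independence model that is not diffeomorphic to any semi-algebraic set. All CG independence models are nevertheless stratified exponential families.

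## 1 Introduction

An independence model consists of those members of a family of distributions that satisfy a list of independence facts. For multinomial and Gaussian families these facts are polynomial equations. Consequently the models are semi-algebraic, and one can decide whether a list of facts implies another fact. The standard family for a mix of discrete and continuous variables is the conditional Gaussian (CG) family of Lauritzen and Wermuth (1989). Geiger and Meek (1998, Section 4.2) state that independence facts are polynomial in this family too, and they use this to classify implicitly defined CG graphical models as stratified exponential families (SEFs). Their later treatment of implication by quantifier elimination also names the CG family as one of its three cases (Geiger and Meek, 1999).

In this paper we ask which equations CG independence facts can express. A small example shows the difficulty. Let $A$ and $B$ be binary, and given $A=a$ and $B=b$ let $Y$ be normal with mean $ua+vb$ and variance 1. Then

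$$A\perp B\iff p_{00}p_{11}=p_{01}p_{10},\qquad A\perp B\mid Y\iff p_{00}p_{11}=e^{uv}p_{01}p_{10}.$$

Passing to natural parameters removes the exponential from the second equation and puts one into the first. One might expect a better parameterization to remove it from all facts at once.

We show that no such parameterization exists. Once the discrete variables have four joint states, some independence models are not even locally diffeomorphic to semi-algebraic sets. They therefore lie outside the algebraic exponential families of Drton and Sullivant (2007), whose definition allows an arbitrary smooth change of parameters. The assertion of Geiger and Meek is correct for at most three states. Their conclusion that the models are SEFs is always correct, for a different reason.

Our main result concerns implication. Tarski (1951) asked whether the theory of the real field stays decidable when exponentiation is added. Macintyre and Wilkie (1996) proved that it does if Schanuel's conjecture holds, and no unconditional answer is known to us. We prove that the CG implication problem is equivalent to Tarski's problem for every fixed set of discrete variables with at least four joint states.

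The closest earlier work is that of Boege (2021). He encoded polynomial systems by Gaussian independence and dependence facts, and proved that Gaussian implication with disjunctive conclusions is equivalent to the universal theory of the real field. We borrow two of his devices: storing inner products in covariances, and using large variances to obtain positive definiteness. For discrete variables with unbounded state spaces, implication is undecidable (Kühne and Yashfe, 2022; Li, 2023), whereas our discrete state space is fixed. Tarski's problem has appeared as a source of conditional upper bounds for information inequalities (Abo Khamis, Kolaitis, Ngo, and Suciu, 2020), and as an equivalent of training sigmoid networks (Hankala, Hannula, Kontinen, and Virtema, 2023).

## 2 Conditional Gaussian Independence Models

In this section we define the models, settle the case of three discrete states, and show that all the models are SEFs.

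### 2.1 Definitions

Let $I$ be the vector of discrete variables, each of which has at least two states. The values of $I$ are called *cells*. A *CG distribution* gives each cell $i$ a probability $p(i)>0$. Given $I=i$, the continuous variables are Gaussian with mean $\mu(i)$ and positive definite covariance matrix $\Sigma(i)$. We write $\Theta$ for the open set of these *moment parameters*. The natural parameters are $\Sigma(i)^{-1}$, $\Sigma(i)^{-1}\mu(i)$, and the differences between cells of

$$\log p(i)-\tfrac12\log\det\Sigma(i)-\tfrac12\mu(i)^T\Sigma(i)^{-1}\mu(i).$$

The two parameterizations are related by a diffeomorphism. A quantity is *constant* if it is the same in all cells.

An *independence fact* is a statement $U\perp V\mid W$ about disjoint sets of variables. For a list $L$ of facts, $M(L)\subseteq\Theta$ is the set of CG distributions that satisfy them all. The list *implies* a fact if that fact holds throughout $M(L)$.

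The *regression* of $V$ on $W$ in a cell consists of the coefficients, the intercepts and the residual covariance matrix. For sets $U,V,W$ of continuous variables:

(a) $U\perp V\mid W,I$ holds if and only if the partial covariances of $U$ and $V$ given $W$ vanish in every cell.

(b) $V\perp I\mid W$ holds if and only if the regression of $V$ on $W$ is constant.

We write $\mathbb R_{\exp}$ and $\mathbb R_2$ for the ordered real field with the function $e^x$ and $2^x$, respectively. Formulas contain no real parameters.

### 2.2 Mixtures and models with three cells

The exponentials of distinct real polynomials without constant terms are linearly independent. To see this, restrict them to a line through the origin on which they remain distinct, and compare their growth. In particular, distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968).

**Lemma 1** *Let $\sum_i\pi_if_i(u,v)$ be a finite mixture of Gaussian densities with positive weights. Let $A(i)$ and $B(i)$ be the marginals of $f_i$ on $u$ and on $v$. The mixture makes $u$ and $v$ independent if and only if every $f_i$ does so and $A$ and $B$ are independent under $\pi$.*

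**Proof:** The product of the two marginals of the mixture is $\sum_{a,b}\pi(A=a)\pi(B=b)\,a(u)b(v)$. By linear independence, it equals the given mixture exactly when each Gaussian density has the same total weight in both. This is the stated condition. □

**Theorem 1** *With at most three cells, every independence fact is equivalent on $\Theta$ to a finite system of polynomial equations.*

**Proof:** There is at most one discrete variable. A fact that mentions it has form (a), form (b), or the form $(U,I)\perp V\mid W$, which is their conjunction. These conditions are polynomial after clearing denominators.

Now let $U,V,W$ be continuous, and apply Lemma 1 to the distribution of $(U,V)$ given $W=w$. Two independent nonconstant functions of the cell require four cells. Hence $U\perp V\mid W$ holds if and only if (a) holds and, for every $w$, the conditional law of $U$ or that of $V$ is constant. Each alternative holds on an affine subspace of values $w$, possibly empty. Two proper affine subspaces do not cover the space. The fact is therefore equivalent to

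$$(U\perp V\mid W,I)\ \text{ and }\ (U\perp I\mid W\ \text{ or }\ V\perp I\mid W). \tag{1}$$

Finite unions and intersections of algebraic sets are algebraic. □

### 2.3 Models with any number of cells

Put $\nu(i)=\mu(i)/\sqrt{\log 2}$.

**Theorem 2** *In the coordinates $(p,\nu,\Sigma)$, every independence fact and its negation are defined by existential formulas of $\mathbb R_2$. The formulas are computable, in polynomial time when the discrete variables are fixed.*

**Proof:** The fact $U\perp V\mid W$ is the identity $f_{UVW}f_W=f_{UW}f_{VW}$ among marginal densities. Write the values of the continuous variables as $\sqrt{\log 2}\;y$. A marginal density whose continuous variables form the set $C$ is then a sum, over the compatible cells, of terms

$$(2\pi)^{-|C|/2}\,p(i)\,\det\Gamma_C(i)\;2^{-\|\Gamma_C(i)(y_C-\nu_C(i))\|^2/2}.$$

Here $\Gamma_C(i)$ is the unique upper triangular matrix with positive diagonal such that $\Gamma_C(i)^T\Gamma_C(i)\Sigma_C(i)$ is the identity. We introduce these matrices, for the four sets $C$ involved, as existentially quantified variables.

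The powers of $2\pi$ cancel. If there are $q$ cells, then for each value of the discrete variables the identity becomes

$$\sum_j r_j\,2^{e_j+h_j(y)}=0\quad\text{for all }y,$$

with at most $2q^2$ terms. Each $h_j$ is a polynomial without constant term. Its coefficients, as well as $r_j$ and $e_j$, are explicit polynomials in $p,\nu,\Gamma$. By linear independence the identity holds if and only if, for each $j$, the sum of $r_k2^{e_k}$ over all $k$ with $h_k=h_j$ is zero. A case distinction over the partitions of the terms makes this condition quantifier-free, and so its negation is quantifier-free too. The number of cases depends only on $q$. □

An SEF is a subfamily whose set of natural parameters has a finite partition into smooth manifolds, such that a piece that meets the closure of another lies in that closure and has smaller dimension (Geiger and Meek, 1998). The structure $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996), and every set definable in it has such a partition (Loi, 1996; see also van den Dries and Miller, 1996). By Theorem 2 the set $M(L)$ is definable in $\mathbb R_{\exp}$. So is the map to the natural parameters. This proves the following.

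**Theorem 3** *Every CG independence model is a stratified exponential family.*

## 3 Encoding Exponential Equations

From now on the discrete variables are fixed and have at least four cells, unless stated otherwise. An *exponential system* is a finite set of equations in positive unknowns $x_1,\dots,x_n$. Each is either a polynomial equation with integer coefficients, written as a sum of monomials, or an equation $x_k=2^{x_j}$. This section proves a converse to Theorem 2.

**Theorem 4** *From an exponential system with solution set $E$ one can compute, in polynomial time, a set of continuous variables including $Z_1,Z_2$ and a list $L$ with the following properties. Let $M^*$ be the set of members of $M(L)$ that violate $Z_1\perp Z_2$.*

*(i) There is a map $\rho$, smooth on a neighborhood of $M^*$, with $\rho(M^*)=E$. Each coordinate of $\rho$ is a ratio of two squared correlations in a fixed cell.*

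*(ii) Every point of $E$ has an open neighborhood $O\subseteq\mathbb R^n$ and a smooth map $s:O\to\Theta$ such that $s(x)\in M^*$ and $\rho(s(x))=x$ for all $x\in E\cap O$.*

We first introduce an intermediate language of conditions on means and variances. We then express that language by independence facts, and finally use it to compute $2^x$.

### 3.1 Moment systems

Consider continuous variables $Z_0,\dots,Z_d$, called *axes*, that are independent within every cell. Let $m_k$ and $v_k$ be the mean and variance of $Z_k$, regarded as functions of the cell. Define two discrete random variables

$$A=(m_1(I),v_1(I)),\qquad B=(m_2(I),v_2(I)).$$

Suppose that $Z_1$, $Z_2$ and a possibly empty set $W$ of continuous variables are independent within every cell. Applying Lemma 1 given $W$ shows that

$$Z_1\perp Z_2\mid W\iff A\perp B\mid W. \tag{2}$$

A *moment system* is a list of conditions of the following kinds, where $S$ and $S'$ are nonempty sets of indices.

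- **(C1)** $\sum_{k\in S}v_k=\sum_{k\in S'}v_k$ in every cell, where $S\cap S'=\emptyset$.
- **(C2)** $v_gv_h=v_kv_l$ in every cell, where $g,h,k,l$ are distinct.
- **(C3)** $m_k$ and $v_k$ are constant.
- **(C4)** $\sum_{k\in S}m_k$, $m_l$ and $v_l+\sum_{k\in S}v_k$ are constant, where $l\notin S$.
- **(C5)** $A\perp B\mid Z_S$, where $1,2\notin S$.

A *solution* is a distribution of $I$ and the axes that meets the conditions and makes $A$ and $B$ dependent. It is *simple* if $A$ and $B$ take two values each and all four pairs occur.

Condition (C5) is the source of logarithms. Suppose that the four pairs in a rectangle $\{a_0,a_1\}\times\{b_0,b_1\}$ have positive probability. Define

$$Df=f(a_0,b_0)+f(a_1,b_1)-f(a_0,b_1)-f(a_1,b_0),$$

and let $\lambda=D\log\Pr(A=a,B=b)$ be the log odds ratio. If the laws of the $Z_k$, $k\in S$, depend on the cell only through $(A,B)$, then the log odds ratio given $Z_S=z$ is

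$$\lambda-\frac12\sum_{k\in S}D\Big(\log v_k+\frac{(z_k-m_k)^2}{v_k}\Big). \tag{3}$$

We call the $k$th term of the sum the *contribution* of $Z_k$.

### 3.2 From moment systems to independence facts

Write $c(X,Y)$ for the covariance within a cell, and put $b_k(X)=c(X,Z_k)/v_k$. For variables $X,Y$ other than the axes, the *bracket* $[X,Y|S]$ denotes the fact $X\perp Y\mid Z_S,I$. When the axes are independent within cells, this fact says that in every cell

$$c(X,Y)=\sum_{k\in S}b_k(X)\,b_k(Y)\,v_k. \tag{4}$$

Given a moment system, we add continuous variables $P_1,P_2,Q_1,Q_2,G$. We also add a *test variable* $T$ for each condition (C1) or (C2), and two test variables $T^+,T^-$ for each condition (C4). The list $L$ begins with four groups of facts.

- **(L1)** $Z_k\perp Z_l\mid I$ for all $k\ne l$.
- **(L2)** $P_1\perp I\mid Z_0,\dots,Z_d$.
- **(L3)** $[P_r,Q_{r'}|k]$ for all $r,r',k$, and $[Q_1,Q_2|0]$.
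- **(L4)** $G\perp(Z_1,Z_2)\mid I$; $\ Z_1\perp Z_2\mid G$; $\ G\perp I\mid Q_1$; and $G\perp Q_1\mid X,I$ whenever $X$ is $P_1$, $P_2$, $Q_2$ or a test variable.

Each condition of the moment system adds the following facts.

- For (C1): $[T,Q_1|k]$ for all $k\in S\cup S'$, and $[T,P_1|S]$, $[T,P_1|S']$.
- For (C2): $[T,Q_1|g]$, $[T,Q_1|l]$, $[T,Q_2|h]$, $[T,Q_2|k]$, $[T,P_1|g]$, $[T,P_1|k]$, $[T,P_2|h]$, $[T,P_2|l]$.
- For (C3): $Z_k\perp I$.
- For (C4): for both signs, $T^\pm\perp I$, $\ T^\pm\perp I\mid Z_{S\cup\{l\}}$, and $[T^\pm,Q_1|k]$ for all $k\in S$. In addition $[T^+,Q_1|l]$, $[T^-,Q_2|\emptyset]$, and $[T^-,Q_2|\{k,l\}]$ for one $k\in S$.
- For (C5): $Z_1\perp Z_2\mid Z_S$.

**Lemma 2** *Let $M^*$ be the set of members of $M(L)$ that violate $Z_1\perp Z_2$.*

*(i) In every member of $M^*$, each $b_k(P_1)$ is a nonzero constant, and the rescaled axes $b_k(P_1)Z_k$ form a solution of the moment system.*

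*(ii) Every simple solution extends to a member of $M^*$ in which all $b_k(P_1)=1$.*

**Proof:** (i) By (L4), the regression of $G$ on $Q_1$ is constant. If its slope were zero, $G$ would have the same law in all cells. Being independent of $(Z_1,Z_2)$ within cells, it would then be marginally independent of $(Z_1,Z_2)$. The fact $Z_1\perp Z_2\mid G$ would give $Z_1\perp Z_2$, contrary to assumption. Thus $c(G,Q_1)\neq0$ in every cell. The last facts of (L4) say that

$$c(G,Q_1)\,c(X,X)=c(G,X)\,c(X,Q_1).$$

Hence $c(X,Q_1)\ne0$ in every cell, for every $X$ listed there.

By (L3) and (4), $b_k(P_1)$ never vanishes. By (L1) and (L2) it is constant. Rescaling variables preserves independence facts, so we may assume $b_k(P_1)=1$. Then (L3) gives

$$b_k(Q_r)=\gamma_r/v_k,\qquad b_k(P_r)=\pi_r,$$

where $\gamma_r=c(P_1,Q_r)$ and $\pi_r=c(P_r,Q_1)/\gamma_1$. These factors vanish in no cell. For $\gamma_2$ this follows from $c(Q_1,Q_2)=\gamma_1\gamma_2/v_0$.

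Fix a test variable $T$ and write $b_k=b_k(T)$. The brackets $[T,Q_r|S]$ and $[T,P_r|S]$ now say, respectively,

$$\sum_{k\in S}b_k=\frac{c(T,Q_r)}{\gamma_r},\qquad \sum_{k\in S}b_kv_k=\frac{c(T,P_r)}{\pi_r}.$$

The right sides do not depend on $S$, and the one for $Q_1$ is nonzero.

For (C1), the $b_k$ with $k\in S\cup S'$ are therefore equal and nonzero. Cancelling them from the two equations for $P_1$ gives the condition.

For (C2) we get $b_g=b_l\neq0$, $b_h=b_k$, $b_gv_g=b_kv_k$ and $b_hv_h=b_lv_l$. All four coefficients are nonzero, and multiplying the last two equations gives the condition.

For (C4), the regression of $T^\pm$ on $(Z_S,Z_l)$ has coefficients $b(1,\dots,1,\pm1)$ with $b\neq0$. This regression is constant, and so are the mean and variance of $T^\pm$. Hence $\sum_Sm_k\pm m_l$ and $v_l+\sum_Sv_k$ are constant. The two signs together give the condition.

Condition (C3) is immediate. Condition (C5) and the dependence of $A$ and $B$ follow from (2).

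(ii) Set $b_k(P_r)=1$ and $b_k(Q_r)=1/v_k$ for all $k$. For the test variables set the following coefficients, and let all others be zero:

- for (C1), $b_k=1$ on $S\cup S'$;
- for (C2), $b_g=b_l=1/v_g$ and $b_h=b_k=1/v_k$;
- for (C4), $b_k(T^\pm)=1$ on $S$ and $b_l(T^\pm)=\pm1$.

For each pair that occurs in a bracket, define its covariance by (4), using the first such bracket. The other brackets for that pair give the same value, because the conditions hold. All remaining covariances between distinct variables other than $G$ are zero. Note that $c(X,Q_1)>0$ for every $X$ listed in (L4).

Give $P_1$ variance $R+\sum_kv_k$. Give $P_2,Q_1,Q_2$ and the test variables variance $R$. For a large constant $R$ the matrix built so far is positive definite in every cell. Next put

$$c(G,Z_k)=0,\quad c(G,Q_1)=1,\quad c(G,X)=\frac{c(X,X)}{c(X,Q_1)},\quad c(G,G)=R',$$

with $X$ as in (L4). For a large constant $R'$ the whole matrix is positive definite.

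Code the values of $A$ and $B$ as 0 and 1, and let $\lambda$ be their log odds ratio. Give $G$ the mean $\sqrt{R'}(\lambda A+B)$, give $Q_1$ that mean multiplied by $R$, and give $P_1$ the mean $\sum_km_k$. The other new variables have mean zero.

The regressions of $P_1$ on the axes and of $G$ on $Q_1$ are now constant. By (C4), so is the regression of $T^\pm$ on $(Z_S,Z_l)$. Formula (3), applied to $G$, gives the conditional log odds ratio $\lambda-\frac12D\big((\lambda A+B)^2\big)=0$. So $Z_1\perp Z_2\mid G$ holds by (2). The facts for (C5) and the failure of $Z_1\perp Z_2$ also follow from (2). The remaining facts hold by the choice of moments. □

### 3.3 From exponential systems to moment systems

In (3), variances contribute logarithms and means contribute polynomials. We make the two kinds of contribution balance.

**Proof of Theorem 4:** We build a moment system and take $L$ from Lemma 2. Impose (C3) on $Z_0$. All conditions are preserved when the axes are multiplied by a common nonzero constant, so we normalize $v_0=1$.

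We use two abbreviations. First, we may impose any polynomial equation with integer coefficients among the variances. Rearrange it so that both sides are built from 1 and the variances by addition and multiplication. Introduce a new axis for each intermediate value, using (C1) for sums and copies, and $v_gv_h=v_kv_0$ for products. Equate the two sides by (C1). Second, we may require that $\sum_{k\in S}m_k$ be constant, by using (C4) with a new axis $l$.

The auxiliary axes impose no further restriction. They can be given mean zero. Their variance is the intermediate value in the first case, and a large constant minus $\sum_Sv_k$ in the second.

A *number* is a new axis subject to (C3), identified with its variance. Introduce the unknowns $x_1,\dots,x_n$ as numbers. Write $\alpha=v_1$ and $\beta=v_2$, and impose

$$\alpha^2+2=3\alpha,\qquad\beta^2+2=3\beta.$$

Thus $\alpha$ and $\beta$ take values in $\{1,2\}$.

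For a number $y$ we define three types of new axes, with mean $m$ and variance $v$. The first two use a further number $t$ with $y(1-t^2)=1$, so that $0<t<1$.

- $V^+(y)$: $m$ is constant and $v\,(1+t(\alpha+\beta-3))=1$.
- $V^-(y)$: $m$ is constant and $v\,(1+t(\alpha-\beta))=1$.
- $N(y)$: $m+m_1+m_2$ is constant and $vy=1$.

The law of each depends on the cell only through $(A,B)$. For a rectangle as in Section 3.1, put

$$\varepsilon=(\alpha(a_1)-\alpha(a_0))(\beta(b_1)-\beta(b_0)),\qquad\delta=D\big((m_1+m_2)^2\big).$$

Every function $f$ of $(\alpha,\beta)$ satisfies

$$Df=\varepsilon\,\big(f(1,1)+f(2,2)-f(1,2)-f(2,1)\big).$$

For $V^\pm(y)$ the mean is constant and $D(1/v)=0$. Its contribution is therefore

$$D\log v=\mp\varepsilon\log(1-t^2)=\pm\varepsilon\log y.$$

For $N(y)$ the variance is constant and $D(m_1+m_2)=0$, so its contribution is $y\delta$. None of these contributions depends on $z$.

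Now impose (C5) for the set $\{V^+(2)\}$ and for the set $\{N(1)\}$. For each equation $x_k=2^{x_j}$, impose it for the set $\{V^-(x_k),N(1+x_j)\}$. By (3), these conditions say that on every rectangle

$$2\lambda=\varepsilon\log2,\qquad 2\lambda=\delta,\qquad 2\lambda=-\varepsilon\log x_k+(1+x_j)\delta. \tag{5}$$

Finally, impose the polynomial equations of the exponential system. The construction takes polynomial time.

Consider any solution. Since $A$ and $B$ are conditionally independent given variables whose density is positive in every cell, every pair of their values has positive probability. Since they are dependent, some rectangle has $\lambda\ne0$. On that rectangle (5) gives $\varepsilon\ne0$ and $\delta=\varepsilon\log2$, and then $\log x_k=x_j\log2$. Thus $x\in E$.

By Lemma 2(i), every member of $M^*$ therefore determines a point of $E$. If $Z_{k(j)}$ is the axis for $x_j$, then undoing the rescaling shows that the $j$th coordinate of this point is

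$$\rho_j=\frac{\operatorname{corr}(P_1,Z_{k(j)})^2}{\operatorname{corr}(P_1,Z_0)^2},$$

computed in any cell. The denominator is nonzero on $M^*$.

Conversely, let $x\in E$. Choose a map $i\mapsto(a,b)$ from the cells onto $\{0,1\}^2$. Give $(a,b)$ probability proportional to $2^{ab/2}$, spread evenly over its cells, so that $\lambda=\frac12\log2$. Put

$$\alpha=1+a,\quad\beta=1+b,\quad m_1=\lambda a,\quad m_2=b.$$

Give the axes $N(y)$ mean $-m_1-m_2$ and all remaining axes mean zero. For $V^\pm(y)$ take $t=\sqrt{1-1/y}$, which is possible because $y=2$ or $y=2^{x_j}>1$. The remaining variances are given by their definitions. Then $\varepsilon=1$ and $\delta=\log2$, so (5) holds and we have a simple solution. Lemma 2(ii) extends it to a point $s(x)\in M^*$ with $\rho(s(x))=x$.

With the large constants held fixed, all the formulas that define $s$ are smooth on a neighborhood of $x$ in $\mathbb R^n$. Positive definiteness persists on a smaller neighborhood. This proves (ii) and completes (i). □

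## 4 A Model That Is Not Semi-algebraic in Any Coordinates

The graph of $2^x$ is not semi-algebraic, but a change of coordinates makes it a line. To obtain an obstruction that survives every change of coordinates, we follow an idea of Whitney (1965) and place the exponential in the cross-ratios of sheets that meet along a line.

A *$C^1$ diffeomorphism* between subsets of Euclidean spaces is a bijection such that both it and its inverse extend locally to $C^1$ maps on open sets.

**Theorem 5** *With at least four cells, there are a list $L$ and a point $\theta\in M(L)$ such that no neighborhood of $\theta$ in $M(L)$ is $C^1$ diffeomorphic to a relatively open subset of a semi-algebraic set.*

**Proof:** Let $H\subset\mathbb R^3$, with coordinates $(t,y,z)$, be the union of the zero sets of

$$f_1=y,\quad f_2=z,\quad f_3=z-y,\quad f_4=z-ty,\quad f_5=z-2^ty.$$

Near $e_0=(2,0,0)$, this set is described by an exponential system in the positive unknowns $t$, $2^t$, $1+y$ and $1+z$. Apply Theorem 4 and let $\theta=s(e_0)$. The set $M^*$ is relatively open in $M(L)$, because independence is a closed condition.

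Suppose that a neighborhood of $\theta$ is diffeomorphic to a relatively open subset of a semi-algebraic set $X\subseteq\mathbb R^m$. Composing with $s$ and $\rho$ gives a $C^1$ map $\Phi$ into $\mathbb R^m$, defined near $e_0$, and a $C^1$ map $\Psi$ into $\mathbb R^3$, defined near $\Phi(e_0)$. Near these points, $\Phi(H)\subseteq X$, $\Psi(X)\subseteq H$, and $\Psi\circ\Phi$ is the identity on $H$.

Call $w$ *tangent* to $X$ at $\xi\in X$ if the distance from $\xi+\tau w$ to $X$ is $o(\tau)$ as $\tau\downarrow0$. Derivatives of $C^1$ maps carry tangent vectors to tangent vectors. For real $\kappa,\kappa'$ put

$$w_1=(0,1),\quad w_2=(1,0),\quad w_3=(1,1),\quad w_4=(1,\kappa),\quad w_5=(1,\kappa').$$

Let $\Omega$ be the set of $(\xi,\Lambda,\kappa,\kappa')$ such that $\xi\in X$, the map $\Lambda:\mathbb R^2\to\mathbb R^m$ is linear, and all five vectors $\Lambda w_j$ are tangent to $X$ at $\xi$. By the Tarski–Seidenberg theorem, $\Omega$ is semi-algebraic. For $t$ near 2 it contains the continuous curve

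$$\omega(t)=\Big(\Phi(t,0,0),\ \frac{\partial\Phi}{\partial(y,z)}(t,0,0),\ t,\ 2^t\Big).$$

We claim that $\kappa'=2^\kappa$ at every point of $\Omega$ close to $\omega(2)$. At such a point let $e=\Psi(\xi)$ and $J=\Psi'(\xi)\Lambda$. Each $Jw_j$ is tangent to $H$ at $e$. Some sequence of points $e+\tau Jw_j+o(\tau)$ therefore lies on a single sheet, so there is a $k$ with

$$f_k(e)=0,\qquad f_k'(e)Jw_j=0. \tag{6}$$

At $\omega(2)$ we have $e=e_0$ and $J(y,z)=(0,y,z)$, since $\Psi\circ\Phi$ fixes the lines through $e_0$ in the $y$ and $z$ directions. The five slopes $\infty,0,1,2,4$ are distinct, so there $f_k'(e)Jw_j\ne0$ for $k\ne j$. The same holds nearby by continuity. Hence (6) holds with $k=j$ for every $j$.

The cases $j=1,2$ give $e=(t,0,0)$ for some $t$. At this point no $f_j$ has a derivative in the $t$ direction. Let $J_0$ be the $(y,z)$ part of $J$, which is close to the identity. By (6), $J_0$ maps each of $w_1,w_2,w_3$ to a multiple of itself, so it is a nonzero scalar matrix. The cases $j=4,5$ now give $\kappa=t$ and $\kappa'=2^t$. This proves the claim.

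Intersect $\Omega$ with a small ball around $\omega(2)$ and project to the $(\kappa,\kappa')$ plane. The image is a semi-algebraic subset of the graph of $2^t$ that contains an arc. Thus a nonzero polynomial vanishes at $(t,2^t)$ on an interval, and by analyticity for all $t$. This contradicts the growth of $2^t$. □

In the implicit definition of Geiger and Meek (1998), the CG model of a graph consists of all CG distributions that satisfy its Markov condition. Here discrete variables may have continuous parents.

**Corollary 1** *With at least four cells and the continuous variables of Theorem 5, no $C^1$ reparameterization of $\Theta$ makes the models of all directed acyclic graphs semi-algebraic.*

**Proof:** Given a fact $U\perp V\mid W$, order the variables as $W$, $U$, $V$, and then the rest. Include all forward edges except those from $U$ to $V$. The Markov condition of this graph is equivalent to the facts $V_j\perp U\mid W,V_1,\dots,V_{j-1}$, whose conjunction is the given fact. So the model of Theorem 5 is a finite intersection of models of directed acyclic graphs. They cannot all be semi-algebraic. □

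## 5 The Implication Problem

In this section we determine the complexity of deciding whether a list of facts implies a fact. The continuous variables are part of the input. We then examine counterexamples and discuss what remains open.

### 5.1 The threshold at four cells

**Theorem 6** *Fix the discrete variables. With at most three cells, the implication problem is in PSPACE. With at least four, it is polynomial-time many-one equivalent to the universal theory of $\mathbb R_2$.*

**Proof:** With at most three cells, use (a), (b) and (1), taking the required inverse matrices and Cholesky factors as extra variables. The existence of a counterexample becomes an existential sentence of polynomial size over the real field. Such sentences can be decided in polynomial space (Canny, 1988).

With more cells, Theorem 2 gives the reduction to $\mathbb R_2$. For the converse, an existential sentence of $\mathbb R_2$ can be converted in polynomial time to one polynomial equation of degree at most four in real unknowns $x$ and the powers $2^x$ (Hankala et al., 2023, Lemma 9). Write each $x$ as $x'-x''$ with $x',x''>0$. Introduce positive unknowns for $2^{x'}$, $2^{x''}$ and their quotient. The result is an exponential system that is solvable exactly when the sentence is true. By Theorem 4, it is solvable exactly when the corresponding list does not imply $Z_1\perp Z_2$. □

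### 5.2 Equivalence with Tarski's problem

The base in Theorem 6 is 2, although Gaussian densities are written with $e$. Rescaling the means changes the base, so independence facts do not single out $e$. We need an argument to pass from one base to the other. It uses two published results. Let $\mathcal E_n=\mathbb Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$.

- **(W)** If $f\in\mathcal E_n$ has a real zero, then there are $F\in(\mathcal E_n)^n$ and $a\in\mathbb R^n$ with $f(a)=0$, $F(a)=0$ and $\det F'(a)\neq0$ (Wilkie, 1996, Theorem 5.1).
- **(MW)** There is a recursive set of sentences true in $\mathbb R_{\exp}$ which, together with the true existential sentences, axiomatizes the complete theory of $\mathbb R_{\exp}$ (Macintyre and Wilkie, 1996).

The use of Newton approximation to certify nonsingular zeros below also comes from Macintyre and Wilkie.

**Lemma 3** *There is an algorithm that turns any enumeration of the true universal sentences of $\mathbb R_2$ into an enumeration of the true existential sentences of $\mathbb R_{\exp}$.*

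**Proof:** Let $t_0=\log_2e$. If some existential formula of $\mathbb R_2$ has $t_0$ as its only solution, let $\chi(t)$ be such a formula. Otherwise let $\chi(t)$ be $t=t$. We do not determine which case holds. The algorithm has $\chi$ built in.

An existential sentence of $\mathbb R_{\exp}$ can be effectively put in the form $\exists x\,f(x)=0$ with $f\in\mathcal E_n$. For $F\in(\mathcal E_n)^n$, write $f(x,t)$ and $F(x,t)$ for the result of replacing each $e^{x_j}$ by $2^{tx_j}$. Setting $t=t_0$ recovers $f$ and $F$.

Call a closed cube $K$, with rational center $x_0$ and rational radius $r>0$, *certified* for $F$ if some invertible rational matrix $\Pi$ satisfies

$$\|\Pi F(x_0)\|<r/2,\qquad\max_{x\in K}\|\mathrm{Id}-\Pi F'(x)\|<1/2, \tag{7}$$

in the maximum norm and its operator norm. Then $x\mapsto x-\Pi F(x)$ contracts $K$ into its interior. So $F$ has exactly one zero in $K$, and this zero is nonsingular. Every nonsingular zero $a$ lies in a certified cube: take $\Pi$ close to $F'(a)^{-1}$, then $r$ small, and then $x_0$ close to $a$. The certified pairs $(F,K)$ can be enumerated, because (7) consists of strict inequalities between computable numbers.

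The algorithm accepts $f$ when it finds a certified pair $(F,K)$ and a rational open interval $J\ni t_0$ such that the sentence

$$\forall t\in J\ \ \forall x\in K\ \big(\chi(t)\wedge F(x,t)=0\ \to\ f(x,t)=0\big), \tag{8}$$

written in universal form, appears in the given enumeration. If $f$ is accepted, then taking $t=t_0$ shows that $f$ has a zero.

Conversely, suppose that $f$ has a zero. Take $F$ and $a$ from (W), and a certified cube $K\ni a$. The inequalities (7) persist for $F(\cdot,t)$ when $t$ is near $t_0$. Thus $F(\cdot,t)$ has a unique zero $a(t)$ in $K$, which is analytic in $t$ by the implicit function theorem. The analytic function $h(t)=f(a(t),t)$ vanishes at $t_0$.

If $h$ vanishes identically near $t_0$, then (8) holds for small $J$. Otherwise $t_0$ is an isolated zero of $h$. For small $J$ it is then the only solution of the existential formula

$$t\in J\ \wedge\ \exists x\in K\,\big(F(x,t)=0\wedge f(x,t)=0\big).$$

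In that case $\chi$ was chosen to define $t_0$, and again (8) holds. So $f$ is accepted. □

**Theorem 7** *Fix discrete variables with at least four cells. The CG implication problem is Turing equivalent to the first-order theory of $\mathbb R_{\exp}$. Moreover, the following statements are equivalent:*

1. *The implication problem is decidable.*
2. *The valid implications are recursively enumerable.*
3. *The theory of $\mathbb R_{\exp}$ is decidable.*

*The same holds when the discrete variables are part of the input.*

**Proof:** Since $2^x$ is definable in $\mathbb R_{\exp}$, Theorem 2 reduces implication to the theory of $\mathbb R_{\exp}$, even when the discrete variables vary.

In the other direction, by Theorem 6 an enumeration of the valid implications yields an enumeration of the true universal sentences of $\mathbb R_2$. By Lemma 3 and (MW), this yields an enumeration of all true sentences of $\mathbb R_{\exp}$. To decide a sentence, wait until it or its negation appears. This gives the reverse reduction and shows that 2 implies 3. Clearly 1 implies 2. □

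In particular, CG independence has a sound and complete effective proof system if and only if Tarski's problem has a positive answer. Under Schanuel's conjecture it has one, by the theorem of Macintyre and Wilkie.

### 5.3 Counterexamples

With at most three cells, every false implication has a counterexample with algebraic moment parameters, because the counterexamples form a nonempty semi-algebraic set defined over the rationals. Boege (2021) showed that Gaussian counterexamples can require arbitrary real algebraic numbers. Four cells require more.

**Corollary 2** *With at least four cells, some false implication has only counterexamples with a transcendental correlation within a cell. Furthermore, let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. For each $n$ there is a false implication of size polynomial in $n$, all of whose counterexamples have a nonzero correlation within a cell whose square is at most $1/\tau_n$.*

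**Proof:** Apply Theorem 4 to the system $x_1^2=2$, $x_2=2^{x_1}$. In every counterexample a ratio of squared correlations equals $2^{\sqrt2}$, which is transcendental by the Gelfond–Schneider theorem. For the second claim use $x_0=1$ and $x_{j+1}=2^{x_j}$ for $j<n$. A ratio of squared correlations then equals $\tau_n$, and its numerator is at most 1. □

### 5.4 Open questions

Two questions remain. First, the model of Theorem 5 is an intersection of graphical models. We do not know whether the CG model of a single graph can fail to be diffeomorphic to a semi-algebraic set. Second, our encoding needs variances that change from cell to cell. In the homogeneous CG family, where all cells share one covariance matrix, the exponential of the introductory example is still present and the upper bound of Theorem 2 still applies. We do not know whether implication in that family is also equivalent to Tarski's problem.
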